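\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\jn}{\text{--}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Gaussian critical window for injectivity of ReLU gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU layer with $n$ inputs and $m$ Gaussian gates becomes injective when $m/n$ passes a capacity $\alpha_\star$, numerically about $6.698$. The capacity was computed by replica methods and by fully lifted random duality, and its variational characterization has recently been proved. We determine what happens inside the transition. The number $M_n$ of gates needed for injectivity satisfies a central limit theorem with variance $(\sigma^2+o(1))n$. Thus the critical window has width of exact order $\sqrt n$, and across it the probability of injectivity follows the Gaussian distribution function. We give a formula for $\sigma>0$ in terms of the optimizers of the variational problem that defines $\alpha_\star$. The proof expands a margin of the layer in Wiener chaos and shows that only connected trees survive. It makes no assumption on the number of steps of replica symmetry breaking.

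\medskip\noindent{\bf Index Terms: Injectivity; ReLU networks; Critical window; Central limit theorem}.
\end{abstract}

\section{Introduction}

Neural networks are widely used as priors and forward models in inverse problems. This use presupposes that the input of a network is determined by its output, that is, that the network is \emph{injective}. The basic block to understand is one layer $x\mapsto\max(Ax,0)$ of ReLU gates, and the basic model for $A\in\R^{m\times n}$ is a Gaussian matrix. Each gate is silent on half of the inputs, so $m$ has to exceed $n$. The question is by how much.

The first answers showed that a constant ratio $m/n$ suffices \cite{PKL}. The critical ratio, called the injectivity capacity, was then computed in \cite{MBBDN,Sto} and characterized rigorously in \cite{Xie}. These results are laws of large numbers. They locate the required width up to $o(n)$, and do not describe the widths at which injectivity has probability bounded away from zero and one. Those widths are the subject of this paper. Earlier work is discussed in Section \ref{sec:rel}, once the notation is in place.

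\subsection{Our contributions}

Let $p_{m,n}$ be the probability that the layer is injective, let $M_n$ be the number of independent gates needed to make it so, and let $\Phi$ be the standard normal distribution function.

\begin{itemize}
\item We replace the zero--one law at the capacity by the whole transition curve (Theorem \ref{thm:main}):
\[
\sup_{m\ge1}\left|p_{m,n}-\Phi\left(\frac{m-\E M_n}{\sigma\sqrt n}\right)\right|\to0,
\qquad \frac{\E M_n}{n}\to\alpha_\star,\qquad \frac{\Var M_n}{n}\to\sigma^2\in(0,\infty).
\]
\item We show that all optimizing sequences in the lifting hierarchy produce the same limit function $G$, and we express $\sigma$ through the Taylor coefficients of $G$ (see (\ref{eq:sigma})).
\item We introduce a real-valued margin whose sign decides injectivity. We find the limits of all its Wiener chaos coefficients and deduce that it is asymptotically Gaussian (Section \ref{sec:fluct}).
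\item We compute the exact first-order effect of a single additional gate on the expected margin (Section \ref{sec:drift}).
\end{itemize}

\section{Critical window -- mathematical setup}

Let $a_1,a_2,\dots$ be independent $N(0,I_n)$ vectors, and let $A=A_m$ have rows $a_1,\dots,a_m$. Define
\[
M_n=\min\{m:\ x\mapsto\max(A_mx,0)\text{ is injective}\},\qquad
D_{m,n}=\min_{|x|=1}\#\{i\le m:\ a_i\cdot x>0\}.
\]
An additional gate cannot destroy injectivity, so $p_{m,n}=\Pp(M_n\le m)$. Write $z_{(k)}$ for the $k$th largest coordinate of a vector $z$, and define the \emph{margin}
\[
\kappa_k(A)=\min_{|x|=1}(Ax)_{(k)}.
\]
Almost surely (see \cite[Lemma A.1]{Xie} for the first equivalence),
\begin{equation}\label{eq:crit}
\text{the layer is injective}\quad\Longleftrightarrow\quad D_{m,n}\ge n\quad\Longleftrightarrow\quad\kappa_n(A)>0.
\end{equation}

Throughout, $Z$ is a standard normal variable, $W$ is a Brownian motion, and $\He_d$ are the monic Hermite polynomials. We use $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ do not depend on $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$. We write $X\simeq Y$ if $\E|X-Y|^2\to0$.

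\subsection{Related technical results}\label{sec:rel}

The classical model for our question is the event $\kappa_1(A)>0$. Wendel \cite{Wen} showed that it has probability $\Pp(\mathrm{Bin}(m-1,1/2)\ge n)$, which exhibits a Gaussian window around $m=2n$. No exact formula is available for $\kappa_n$. Puthawala et al.\ \cite{PKL} bounded the injectivity capacity from both sides. Maillard et al.\ \cite{MBBDN} proved the upper bound $7.65$ and predicted the value $6.698$ from full replica symmetry breaking. Stojnic \cite[Theorem 2]{Sto} characterized the capacity under the hypotheses of fully lifted random duality theory, and obtained $7.6477$, $6.7157$ and $6.7004$ on the first three levels of lifting.

The closest work is that of Xie \cite{Xie}, who proved the sharp threshold and its variational formula and left the behavior at $m/n\to\alpha_\star$ open. The bounded-difference estimates there imply that the window has width $O(\sqrt n)$. They give neither a lower bound on the width nor the shape. The Parisi formula for spherical perceptrons with general potentials is proved in \cite{OAI}; see \cite[Section 1.2]{CM} for further versions, including random activations. We use \cite{Xie} and a one-sided bound from \cite{CCGM}, both recalled in Theorem \ref{thm:known}.

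For $p$-spin glasses in an external field, central limit theorems were proved in \cite{CDP,CS} through disorder chaos for two coupled copies of the system. For perceptrons with even activations, fluctuations up to criticality are treated in \cite{DGHL}. Our problem is at zero temperature with a discontinuous cost, and our argument needs no bound for coupled copies. It does borrow several known ideas: graph expansions of symmetric statistics \cite{Jan}, the dominance of tree diagrams in message passing \cite{MW,JP}, the trace method for graph matrices \cite{AMP}, Kashin's comparison of $\ell_1$ and $\ell_2$ norms \cite{Kas}, and the identification of observables by differentiating a Parisi formula \cite{Pan}.

\subsection{Free energy view}

Let $\gamma\ge0$ be a nondecreasing function on $[0,1)$ with finitely many steps, and let $\nu\ge0$. Let the cost $\phi$ be the sum of a bounded measurable function and a Lipschitz function. Define $U^\phi=U^\phi_{\gamma,\nu}$ by
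\[
U^\phi(1,h)=\inf_t\Big\{\phi(t)+\frac{(t-h)^2}{2\nu}\Big\},\qquad
U^\phi(q,h)=-\frac1c\log\E e^{-cU^\phi(q',h+\sqrt{q'-q}Z)}\quad\text{if }\gamma=c\text{ on }[q,q').
\]
For $\nu=0$ the first expression means $\phi(h)$, and for $c=0$ the second is a plain expectation. A \emph{trial} is a pair $(\gamma,\nu)$ with $\nu>0$. For a trial put
\[
L(q)=\nu+\int_q^1\gamma(t)\,dt,\qquad S(q)=\frac12\int_q^1\frac{dt}{L(t)},\qquad U=U^\theta,\quad\theta(t)=1_{\{t>0\}}.
\]
Trials are the lifting parameters of \cite{Sto}. In the notation used there, $\gamma$ jumps at the points $\mathbf p_k$ to the values $\nu\mathbf c_k/(2\gamma_{sq}^{(p)})$.

We use the standard control representation \cite{BD,AC}. With $\varrho=\gamma(t)dt+\nu\delta_1$,
\begin{equation}\label{eq:control}
U^\phi(q,h)=\inf_v\E\Big[\phi\Big(h+W_1-W_q-\int_{[q,1]}v\,d\varrho\Big)+\frac12\int_{[q,1]}v^2d\varrho\Big],
\end{equation}
where $v$ is progressively measurable. Also $\partial_qU+\frac12(U''-\gamma U'^2)=0$, with primes denoting derivatives in $h$. Hence
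\begin{equation}\label{eq:duh}
U(0,h)=\E U(q,h+W_q)-\frac12\int_0^q\gamma(t)\,\E U'(t,h+W_t)^2\,dt.
\end{equation}

At positive temperature one uses \emph{profiles}: nondecreasing step functions $\xi:[0,1)\to[0,1]$ that equal $1$ near $1$. Their entropy is
\[
\mathcal E(\xi)=\frac12\int_0^1\Big(\frac1{\Lambda(q)}-\frac1{1-q}\Big)dq,\qquad\Lambda(q)=\int_q^1\xi(t)\,dt.
\]

\section{Connection to the Parisi formula}

\begin{theorem}[\cite{Xie,CCGM}]\label{thm:known}
Let $m/n\to\alpha\in(0,\infty)$.

(a) $D_{m,n}/n$ converges in $L^1$ to
\[
\mathcal D(\alpha)=\lim_{\beta\to\infty}\sup_\xi\big\{\alpha U^\theta_{\beta\xi,0}(0,0)-\mathcal E(\xi)/\beta\big\}.
\]
There is $\alpha_\star\in[4,7)$ such that $\mathcal D(\alpha)-1$ has the sign of $\alpha-\alpha_\star$.

(b) Let $\phi_\iota$ be finitely many bounded Lipschitz costs, and let the labels $\iota_i$ be i.i.d.\ and independent of $A$. Let $dx$ be the uniform probability measure on the unit sphere. For every $\beta>0$ and every profile $\xi$,
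\[
\liminf_n\,-\frac1{\beta n}\E\log\int e^{-\beta\sum_i\phi_{\iota_i}(a_i\cdot x)}dx\ \ge\ \alpha\,\E U^{\phi_{\iota_1}}_{\beta\xi,0}(0,0)-\mathcal E(\xi)/\beta.
\]
\end{theorem}

Part (a) is \cite[Theorem 1.1, Section 3.4 and Corollary 4.2]{Xie}. Part (b) is \cite[Theorem 2.1]{CCGM}, with labels as in Appendix G there, for the uniform prior. That paper writes the entropy in a dual form, which we convert in Appendix \ref{app:A}. The same appendix proves the following zero-temperature consequence.

\begin{corollary}\label{cor:bound}
Let $m/n\to\alpha$, and let $\zeta_i$ be i.i.d.\ standard normals independent of $A$. Let $\eta,\lambda:\R\to\R$ be measurable, with $\lambda$ taking finitely many values. For every trial, $q\in[0,1)$ and $\epsilon>0$, w.o.p.\ all $w$ with $|w|^2=1-q$ satisfy
\[
\frac1n\sum_{i\le m}\big[\theta(\eta(\zeta_i)+a_i\cdot w)+\lambda(\zeta_i)\,a_i\cdot w\big]
\ge\alpha\,\E\Big[U\big(q,\eta(Z)-\lambda(Z)L(q)\big)-\tfrac12\lambda(Z)^2L(q)\Big]-S(q)-\epsilon.
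\]
\end{corollary}

From now on $\alpha=\alpha_\star$. A sequence of trials, indexed by $j$, is \emph{optimizing} if $\alpha U_j(0,0)-S_j(0)\to1$. The next lemma is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:trial}
Every trial satisfies $0\le U'(q,h)\le(1-q)^{-1/2}$. Optimizing sequences exist. Each has a subsequence along which $L_j(0)\to\ell\in(0,\infty)$ and $U_j(0,\cdot)\to g$ locally uniformly, where $g\in C^1$, $g(0)>0$, $g'(0)>0$ and $g(-\infty)=0$.
\end{lemma}

Fix such a subsequence and set
\[
G=\ell g,\qquad\mu=G'(0)>0,\qquad u=\sqrt\alpha\,\mu.
\]
It will turn out that $G$ does not depend on this choice.

\section{Utilization in the critical window}

Call a sequence $(m,k)=(m_n,k_n)$ \emph{critical} if $m/n\to\alpha$ and $k/n\to1$. In Sections \ref{sec:margin}--\ref{sec:drift} we work along an arbitrary critical sequence and write $\kappa=\kappa_k(A)$. A limit that holds along all critical sequences is uniform over any window $|m-\alpha n|+|k-n|\le\epsilon_nn$ with $\epsilon_n\to0$, as one sees by taking the worst pair for each $n$.

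\subsection{Handling the margin}\label{sec:margin}

Let $Y=\{y\in\R^m:|y|=1,\ \sum_i|y_i|\le c_0\sqrt n\}$. For any $t>0$, the Gaussian width of $Y$ is at most $tc_0\sqrt n+(m\E(|Z|-t)_+^2)^{1/2}$. Fix $t$ large and then $c_0$ small, so that this is at most $\sqrt n/4$. By Gordon's inequality \cite{Gor} and Gaussian concentration, w.o.p.\ $A$ belongs to
\[
\Omega_0=\Big\{\|A\|\le4\sqrt n,\ \min_{y\in Y}|A^Ty|\ge\sqrt n/2\Big\}.
\]
Let $\Omega_r$ be the open Frobenius neighborhood of $\Omega_0$ of radius $r\sqrt n$, and let $\Omega=\Omega_{1/8}$.

\begin{lemma}\label{lem:margin}
(a) For almost every $A$, the minimizer $x$ in the definition of $\kappa$ is unique and $\nabla\kappa=yx^T$, where $y$ is a probability vector.

(b) On $\Omega$ we have $|\kappa|\le C$. There is a $C$-Lipschitz function $F$ on $\R^{m\times n}$ that equals $\sqrt m\,\kappa$ on $\Omega$ and is invariant under row permutations and under right multiplication by orthogonal matrices.

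(c) For each $\delta>0$, w.o.p.\ $\#\{i:a_i\cdot x>\delta\}<k$.
\end{lemma}

\begin{proof}
(a) The function $\kappa$ is $1$-Lipschitz, hence differentiable almost everywhere. At such a point, any minimizer $x$ gives $\langle\nabla\kappa,\Delta\rangle\le\max_i(\Delta x)_i$ for all matrices $\Delta$. So $\langle\nabla\kappa,\Delta\rangle=0$ when $\Delta x=0$, which means $\nabla\kappa=yx^T$. The same inequality makes $y$ a probability vector. Then $x=(\nabla\kappa)^T\one$ is unique.

(b) Rotation invariance shows that $A^Ty$ is parallel to $x$, and homogeneity gives $y^TAx=\kappa$. Thus $A^Ty=\kappa x$. On $\Omega_{1/4}$, every unit vector $x'$ has
\begin{equation}\label{eq:order}
|(Ax')_{(k)}|\le\|A\|/\sqrt{\min(k,m-k)}\le C.
\end{equation}
Either $y/|y|\notin Y$, so that $|y|<1/(c_0\sqrt n)$, or $\sqrt n|y|/4\le|A^Ty|=|\kappa|\le C$. Hence $|\nabla\kappa|\le C/\sqrt n$ almost everywhere on $\Omega_{1/4}$. This gives $|\kappa(A)-\kappa(A')|\le C|A-A'|/\sqrt n$ for $A,A'\in\Omega$ at distance less than $\sqrt n/8$. For more distant pairs the same bound follows from (\ref{eq:order}). Take $F(A)=\inf_{A'\in\Omega}\{\sqrt m\kappa(A')+C|A-A'|\}$.

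(c) Fix a small $\epsilon>0$. By Theorem \ref{thm:known}(a) and bounded differences, w.o.p.\ $A\in\Omega_0$ and some unit $x'$ has fewer than $k+\epsilon n$ positive coordinates in $Ax'$. Let $z$ retain those positive coordinates of $Ax'$ that are not among the $k-1$ largest, and be zero elsewhere. Then $\kappa_k(A-zx'^T)\le0$, and $|z|\le C\sqrt{\epsilon n}$ by (\ref{eq:order}). By (b), $\kappa\le C\sqrt\epsilon\le\delta$.
\end{proof}

Both $F$ and $\sqrt m\kappa$, and their gradients, have moments bounded by powers of $n$. We may therefore exchange them in the expectations below at a cost of $o(1)$.

\subsection{Handling the worst direction}

Let $\bar a=\frac1m\sum_ia_i$ and $\hat a=\bar a/|\bar a|$. The norm $|\bar a|$ concentrates exponentially at $\alpha^{-1/2}$. Take $\omega\sim N(0,I_n)$ independent of $A$ and set
\[
B=A-\one\bar a^T+m^{-1/2}\one\omega^T,\qquad\zeta=B\hat a.
\]
Then $B$ is a standard Gaussian matrix independent of $\bar a$. Given $\bar a$, the vector $\zeta$ and the restriction of $B$ to $\hat a^\perp$ are independent and standard Gaussian.

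\begin{proposition}\label{prop:dir}
For every $\epsilon>0$, w.o.p.\ $|x\cdot\hat a+u|\le\epsilon$. The function $G$ is entire, and for every $d\ge0$, in probability,
\begin{equation}\label{eq:star}
\frac1m\sum_i\He_d(\zeta_i)\,(a_i\cdot x+u\zeta_i)\longrightarrow-(-u)^dG^{(d+1)}(0).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the overlap with $\hat a$.} Apply Corollary \ref{cor:bound} with $q=0$, $\eta=-\delta$, a constant $\lambda$, and $w=x$. Use Lemma \ref{lem:margin}(c) and $S_j(0)\to\alpha g(0)-1$. Taking $j$ large and $\delta$ small, we get for any $\epsilon>0$ that w.o.p.
\[
\lambda\,\bar a\cdot x\ge g(-\lambda\ell)-g(0)-\lambda^2\ell/2-\epsilon.
\]
Small $\lambda$ of both signs show that w.o.p.\ $\bar a\cdot x$ is within any fixed distance of $-\mu$. This is the first claim. In particular $u\le1$.

\emph{Step 2: conditioning on $\hat a$.} Let $w$ be the projection of $x$ on $\hat a^\perp$, rescaled to length $\sqrt{1-u^2}$. Since $\omega$ is independent of $(x,w)$, Step 1 gives
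\begin{equation}\label{eq:decomp}
|Ax-(-u\zeta-\mu\one+Bw)|=o_P(\sqrt n),\qquad\one\cdot Bw=o_P(n).
\end{equation}
By Lemma \ref{lem:margin}(c), for each $\delta>0$ at most $n+o_P(n)$ coordinates of $-u\zeta-\mu\one+Bw$ exceed $\delta$. If $u=1$, then $w=0$ and we would get $1\ge\alpha\Phi(-\alpha^{-1/2})\ge4\Phi(-1/2)>1$. So $u<1$.

Pass to a further subsequence of trials along which $L_j(u^2)\to\ell'\le\ell$, the functions $U_j(u^2,\cdot)$ converge locally uniformly to a bounded Lipschitz function $g_1$, and
\[
\frac1{2\alpha}\int_0^{u^2}\Big(\frac1{L_j(t)}-\frac1{L_j(0)}\Big)dt\to r\ge0.
\]
Let $\psi$ be measurable with finitely many values, and let $s\in\R$. Apply Corollary \ref{cor:bound} to $B$ on $\hat a^\perp$, with
\[
q=u^2,\qquad\eta(z)=-uz-\mu-\delta,\qquad\lambda(z)=-\mu/\ell+s\psi(z).
\]
By (\ref{eq:decomp}), the constant part of $\lambda$ contributes $o_P(1)$ to the left side. Letting $\delta\to0$ and $j\to\infty$ after $n\to\infty$, we obtain
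\begin{equation}\label{eq:cond}
\frac sm\sum_i\psi(\zeta_i)(Bw)_i\ge\E\Big[g_1\big(-uZ-\mu-\lambda(Z)\ell'\big)-\tfrac12\lambda(Z)^2\ell'\Big]-g(0)+\frac{\mu^2}{2\ell}+r-o_P(1).
\end{equation}

\emph{Step 3: the bound is tight at $s=0$.} The constant control $v=\mu/\ell$ on $[0,u^2]$ in (\ref{eq:control}) gives
\[
g(0)\le\E g_1\Big(-uZ-\frac\mu\ell(\ell-\ell')\Big)+\frac{\mu^2}{2\ell^2}(\ell-\ell').
\]
So (\ref{eq:cond}) at $s=0$ forces $r=0$. On $[0,u^2]$ the functions $L_j$ are nonincreasing and uniformly Lipschitz, because $\gamma_j(t)\le L_j(0)/(1-t)$. Hence $r=0$ implies $\ell'=\ell$, that is, $\int_0^{u^2}\gamma_j\to0$. By (\ref{eq:duh}) and Lemma \ref{lem:trial},
\begin{equation}\label{eq:heat}
g(h)=\E g_1(h-uZ).
\end{equation}
In particular $G$ is entire.

\emph{Step 4: differentiation in $s$.} The right side of (\ref{eq:cond}) now equals
\[
\E\big[g_1(-uZ-s\ell\psi(Z))-g_1(-uZ)+s\mu\psi(Z)\big]+O(s^2)-o_P(1).
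\]
The Lipschitz function $g_1$ is almost surely differentiable at $-uZ$. Dominated convergence, with small $s$ of both signs, gives $\frac1m\sum_i\psi(\zeta_i)(Bw)_i\to\E\psi(Z)(\mu-\ell g_1'(-uZ))$ in probability. By (\ref{eq:decomp}),
\[
\frac1m\sum_i\psi(\zeta_i)(a_i\cdot x+u\zeta_i)\to-\ell\,\E\psi(Z)g_1'(-uZ).
\]
Since $|Ax+u\zeta|=O_P(\sqrt n)$, Cauchy--Schwarz extends this to all $\psi$ with $\E\psi(Z)^2<\infty$. Take $\psi=\He_d$ and differentiate (\ref{eq:heat}) to get (\ref{eq:star}).
\end{proof}

\subsection{Handling the fluctuations}\label{sec:fluct}

A \emph{diagram} $H$ is a finite bipartite multigraph without isolated vertices, whose two sides are called rows and columns. A \emph{labelling} maps its rows injectively into $\{1,\dots,m\}$ and its columns injectively into $\{1,\dots,n\}$. The monomial of a labelling is $\prod_{i,j}\He_{d_{ij}}(A_{ij})$, where $d_{ij}$ counts the edges between the row labelled $i$ and the column labelled $j$. Sums of monomials are always normalized by a factor $m^{-1/2}$ for each row and $n^{-1/2}$ for each column.

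Let $P_H$ be the normalized sum over all labellings, with $P_\emptyset=1$. The finitely many $P_H$ with $d$ edges form an orthogonal basis for the elements of the $d$th Wiener chaos that are invariant under row and column permutations. Each $\E P_H^2$ has a positive limit.

For an edge $e$ of $H$, let $H-e$ be $H$ with $e$ deleted and all vertices kept. Let $V_{H,e}$ be the matrix whose $(i,j)$ entry is the normalized sum over labellings of $H-e$ that give the ends of $e$ the labels $i,j$. With $\nabla^*V=\sum_{i,j}(A_{ij}-\partial_{ij})V_{ij}$, the Hermite recurrence and Gaussian integration by parts give
\begin{equation}\label{eq:ibp}
\nabla^*V_{H,e}=P_H,\qquad\E FP_H=\E\langle\nabla F,V_{H,e}\rangle.
\end{equation}

A tree $T$ with $E(T)\ge1$ edges is regarded as a diagram by making its vertices rows and inserting a column in the middle of each edge. Write $\Aut T$ for its number of automorphisms. For a rooted tree $R$ define two vectors. The $i$th entry of $f_R\in\R^m$ is the normalized sum over labellings with root label $i$. The $j$th entry of $v_R\in\R^n$ is the normalized sum after an extra column, labelled $j$, is attached to the root. For the one-vertex tree $\bullet$,
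\[
f_\bullet=m^{-1/2}\one,\qquad v_\bullet=\sqrt{m/n}\,\bar a\simeq\hat a.
\]
Let $R\jn R'$ be the tree obtained by joining the two roots. Put $V_{R,R'}=V_{R\jn R',e}$, where $e$ is the half of the joining edge that meets $R$. Let $\star_d$ be a root with $d$ children and no other vertices. Let $\hat a^{(i)}$ be $\hat a$ computed without row $i$. The following facts are proved by counting in Appendix \ref{app:C}.

\begin{lemma}\label{lem:diag}
(a) The norms of $P_H$, $f_R$, $v_R$ and $V_{H,e}$ have bounded moments of each order. For distinct trees $T$, the $P_T$ converge jointly in law to independent $N(0,\Aut T)$ variables.

(b) If $e$ lies on a cycle, a double edge counting as a cycle, then $\E\|V_{H,e}\|\to0$.

(c) If $H$ is the disjoint union of $R\jn R'$ and $H'$, and $e$ is as above, then $V_{H,e}\simeq f_Rv_{R'}^TP_{H'}$.

(d) If $V$ is a fixed linear combination of fields $V_{R,R'}$, its derivative in its own direction satisfies $DV[V]\simeq0$.

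(e) $f_{\star_d}\simeq m^{-1/2}(\He_d(\zeta_i))_i\simeq m^{-1/2}(\He_d(a_i\cdot\hat a^{(i)}))_i$ and $v_{\star_d}\simeq n^{-1/2}A^Tf_{\star_d}-1_{\{d=1\}}\sqrt\alpha\,\hat a$.
\end{lemma}

For a tree $T$ set
\[
c(T)=\frac{(-\sqrt\alpha)^{E(T)}}{\mu}\prod_{p\in T}G^{(\deg p)}(0),
\]
where the product runs over the vertices of $T$. Directly from this definition,
\begin{equation}\label{eq:mult}
c(\star_d)=\frac{(-u)^dG^{(d)}(0)}\mu\quad(d\ge1),\qquad
c(R\jn R')=\frac{c(\bullet\jn R)\,c(\bullet\jn R')}{c(\bullet\jn\bullet)},\qquad c(\bullet\jn\bullet)=-u.
\end{equation}

Proposition \ref{prop:dir} identifies the overlap of $x$ with the vectors $v_{\star_d}$. To pass from stars to all trees we use the following principle. A perturbation of $A$ that nearly preserves the Gaussian measure cannot shift all coordinates of $Ax$ by a common amount, since one of its two signs would lower the minimum.

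\begin{lemma}\label{lem:flow}
Let $V$ be as in Lemma \ref{lem:diag}(d), with $\nabla^*V=0$. If $Vx=\rho f_\bullet+z$ for a random scalar $\rho$ and a random vector $z$ with $|z|=o_P(1)$, then $\rho=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\Theta$ be a smooth $C$-Lipschitz function within distance $1$ of $|F-\E F|$. By the Poincar\'e inequality, $\E\Theta(A)\le C$. For real $t$, integration by parts gives
\[
0=\E\big[\Theta(A+tV)\nabla^*V\big]=\E\big\langle\nabla\Theta(A+tV),\,V+tDV[V]\big\rangle.
\]
Hence $|\frac d{dt}\E\Theta(A+tV)|\le C|t|\,\E|DV[V]|\to0$. It follows that for each fixed $t$,
\[
\limsup_n\E|F(A+tV)-F(A)|\le C,
\]
with $C$ independent of $t$.

On the other hand, $A'=A+t(V-zx^T)$ satisfies $A'x=Ax+t\rho m^{-1/2}\one$. So $\sqrt m\kappa(A')\le\sqrt m\kappa(A)+t\rho$. With probability tending to one, $A$ and $A'$ both lie in $\Omega$. Since $F$ is Lipschitz, $F(A+tV)\le F(A)+t\rho+o_P(1)$. Using $t$ and $-t$, we get $\limsup_n\Pp(|\rho|>\epsilon)\le C/(t\epsilon)$ for all $t,\epsilon>0$. Let $t\to\infty$.
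\end{proof}

\begin{lemma}\label{lem:tree}
For every rooted tree $R$, $x\cdot v_R\to c(\bullet\jn R)$ in $L^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:diag}(a), convergence in probability suffices. For $R=\star_d$, Lemma \ref{lem:diag}(e) and Proposition \ref{prop:dir} give
\[
x\cdot v_{\star_d}=\frac{\sqrt\alpha}m\sum_i\He_d(\zeta_i)(a_i\cdot x+u\zeta_i)+o_P(1)\to-\sqrt\alpha(-u)^dG^{(d+1)}(0)=c(\star_{d+1}).
\]
For other $R$ we use induction on the number of vertices. The tree $\bullet\jn R$ has an edge with no leaf at either end. Cutting it gives $\bullet\jn R=R_1\jn R_2$, where $R_1$ and $R_2$ both have fewer vertices than $R$. Put $\lambda=c(\bullet\jn R_2)/c(\bullet\jn\bullet)$ and
\[
V=V_{\bullet,R}-V_{R_1,R_2}-\lambda(V_{\bullet,R_1}-V_{R_1,\bullet}).
\]
By (\ref{eq:ibp}), $\nabla^*V=0$. By Lemma \ref{lem:diag}(c),
\[
Vx\simeq\big[x\cdot(v_R-\lambda v_{R_1})\big]f_\bullet-\big[x\cdot(v_{R_2}-\lambda v_\bullet)\big]f_{R_1}.
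\]
The second bracket tends to zero by induction. By Lemma \ref{lem:flow}, so does the first. Thus $x\cdot v_R\to\lambda c(\bullet\jn R_1)$, which is $c(R_1\jn R_2)$ by (\ref{eq:mult}).
\end{proof}

Define the power series
\begin{equation}\label{eq:Gamma}
\Gamma(q)=\sum_{d\ge1}\frac{G^{(d)}(0)^2}{d!}\,q^d.
\end{equation}

\begin{proposition}\label{prop:clt}
The equation $q=\alpha\Gamma'(q)$ has a smallest positive solution $q_\star$, and
\[
\sqrt m(\kappa-\E\kappa)\Rightarrow N(0,\tau^2),\qquad\tau^2=\frac{\alpha\Gamma(q_\star)-q_\star^2/2}{u^2}\in(0,\infty).
\]
\end{proposition}

\begin{proof}
We find the limit of $\E FP_H$ for each nonempty diagram $H$. These numbers are bounded, since $\Var F\le C$.

\emph{Cycles.} On $\Omega$, the matrix $\nabla F$ has rank one and bounded norm. If $H$ contains a cycle, (\ref{eq:ibp}) and Lemma \ref{lem:diag}(b) give $\E FP_H\to0$.

\emph{Forests with a column of degree other than two.} If the degree is odd, changing the sign of that column shows that $\E FP_H=0$. Suppose it is even and at least four. Fix a labelling in which this column is $j$, with neighbors $i_1,\dots,i_d$, and let $j'$ be an unused column label. Rotation invariance gives $\E[F\mathcal Lp]=0$ for every polynomial $p$, where $\mathcal L=\sum_i(A_{ij}\partial_{ij'}-A_{ij'}\partial_{ij})$. Take for $p$ the monomial of the labelling, with $A_{i_1j}$ replaced by $A_{i_1j'}$. Then $\mathcal Lp$ is the original monomial minus the $d-1$ monomials in which $i_1$ and one other neighbor have moved to $j'$. These belong to diagrams with one more vertex. Comparing normalizations gives $\E FP_H=O(n^{-1/2})$.

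\emph{Unions of trees.} Write $H$ as the disjoint union of $T=\bullet\jn R$ and $H'$. Since $y$ sums to one, $f_\bullet^T\nabla F=x^T$ on $\Omega$. By (\ref{eq:ibp}), Lemma \ref{lem:diag}(c) and Lemma \ref{lem:tree},
\begin{equation}\label{eq:coef}
\E FP_H=\E[(x\cdot v_R)P_{H'}]+o(1)=c(T)\,\E P_{H'}+o(1).
\end{equation}
The limit is $c(T)$ if $H'$ is empty and zero otherwise.

If $F_d$ is the component of $F$ in the $d$th chaos, then $\sum_dd\,\E F_d^2=\E|\nabla F|^2\le C$. Therefore, for every $K$,
\[
\limsup_n\E\Big(F-\E F-\sum_{E(T)\le K}\frac{c(T)}{\Aut T}P_T\Big)^2\le\frac CK,\qquad\text{and}\qquad\sum_T2E(T)\frac{c(T)^2}{\Aut T}\le C.
\]
By Lemma \ref{lem:diag}(a), $F-\E F\Rightarrow N(0,\tau^2)$ with $\tau^2=\sum_Tc(T)^2/\Aut T<\infty$. The one-edge tree contributes $u^2/2>0$.

It remains to sum the series. We have $u^2c(T)^2=\prod_p\alpha G^{(\deg p)}(0)^2$; call this product the weight of $T$. Let $q_h$ be the sum of weight$/\Aut$ over rooted trees of height less than $h$, with the degree of the root increased by one. Decomposing at the root gives $q_0=0$ and $q_{h+1}=\alpha\Gamma'(q_h)$. Let $q_\star=\lim_hq_h$. Counting trees with a marked oriented edge, and with a marked vertex, gives
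\[
u^2\sum_T2E(T)\frac{c(T)^2}{\Aut T}=q_\star^2,\qquad u^2\sum_T(E(T)+1)\frac{c(T)^2}{\Aut T}=\alpha\Gamma(q_\star).
\]
So $q_\star$ is finite, and by monotone convergence it is the smallest positive fixed point. Subtracting half of the first identity from the second gives the formula for $\tau^2$.
\end{proof}

\subsection{Handling one additional gate}\label{sec:drift}

\begin{proposition}\label{prop:drift}
Let $J_{m,k}=m\,\E[\kappa_k(A_{m+1})-\kappa_k(A_m)]$. Then $J_{m,k}\to G(0)/\mu$.
\end{proposition}

\begin{proof}
Let $\Delta(a)$ be $m$ times the increase of $\kappa_k$ when the row $a$ is appended to $A=A_m$. Then
\begin{equation}\label{eq:Delta}
0\le\Delta(a)\le\bar\Delta\,1_{\{a\cdot x>\kappa\}},\qquad\bar\Delta=m[\kappa_{k-1}(A)-\kappa_k(A)].
\end{equation}
Put $K_{m,k}=\E\bar\Delta$. For the moment we know only that $\bar\Delta$ has moments bounded by powers of $n$. The plan is to push the new row along $\hat a$ until it no longer matters. A Gaussian change of measure gives
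\[
J(h):=\E\Delta(a_{m+1}+h\hat a)=J_{m,k}+\sum_{d\ge1}\frac{h^d}{d!}j_d,\qquad j_d=\E[\Delta(a_{m+1})\He_d(a_{m+1}\cdot\hat a)].
\]
By (\ref{eq:Delta}), $|j_d|\le\sqrt{d!}\,K_{m,k}$. Moreover, w.o.p.\ $x\cdot\hat a\le-u/2$ and $|\kappa|\le C$. So (\ref{eq:Delta}) also gives, for $h>0$,
\[
0\le J(h)\le\Phi(C-uh/2)\,K_{m,k}+o(1).
\]

Next we find the limit of $j_d$ for fixed $d\ge1$. Integrate by parts in $a_{m+1}$ and use exchangeability of the rows. With all objects in the next display referring to $A_{m+1}$,
\[
j_d=\frac m{m+1}\E\sum_{i\le m+1}y_i\,(x\cdot\hat a^{(i)})\,\He_{d-1}(a_i\cdot\hat a^{(i)})
=\E\langle\nabla F,f_{\star_{d-1}}v_\bullet^T\rangle+o(1)=\E FP_{\star_d}+o(1).
\]
Here we used Lemma \ref{lem:diag}(c),(e), the relation $\hat a^{(i)}\simeq\hat a$, and (\ref{eq:ibp}). By (\ref{eq:coef}), $j_d\to c(\star_d)$. By (\ref{eq:mult}), $\sum_{d\ge1}c(\star_d)h^d/d!=(G(-uh)-G(0))/\mu$, and we know that $G(-\infty)=0$. Given $\epsilon>0$, choose $h$ large, and then truncate the series so far out that its tail and the tail of $\sum_dh^d/\sqrt{d!}$ are small. For large $n$ we obtain
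\begin{equation}\label{eq:JK}
|J_{m,k}-G(0)/\mu|\le\epsilon K_{m,k}+\epsilon.
\end{equation}

It remains to bound $K_{m,k}$. Take a minimizer for $\kappa_{k+1}(A_{m+1})$. Deleting any one of the $k$ rows having the largest products with it leaves a matrix with $\kappa_k\le\kappa_{k+1}(A_{m+1})$. Deleting any other row does not increase $\kappa_k$. Averaging over the deleted row gives
\[
K_{m+1,k+1}\le\frac{(m+1)^2}{mk}J_{m,k}\le8J_{m,k}.
\]
By (\ref{eq:JK}) with $\epsilon=1/16$, we get $K_{m+1,k+1}\le\frac12K_{m,k}+C$. This holds uniformly over the pairs $(m-i,k-i)$ with $1\le i\le\sqrt n$. Iterating from the polynomial bound gives $K_{m,k}\le2C+o(1)$. Now let $\epsilon\to0$ in (\ref{eq:JK}).
\end{proof}

\subsection{The transition curve}

\begin{theorem}\label{thm:main}
The limit $G(h)=\lim_jL_j(0)U_j(0,h)$ exists and is the same entire function for all optimizing sequences of trials. Let $\Gamma$ be given by (\ref{eq:Gamma}), let $q_\star$ be the smallest positive solution of $q=\alpha_\star\Gamma'(q)$, and set
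\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\alpha_\star\Gamma(q_\star)-q_\star^2/2}{G(0)^2}.
\end{equation}
Then $0<\sigma<\infty$, $\E M_n/n\to\alpha_\star$, $\Var M_n/n\to\sigma^2$, and
\[
\sup_{m\ge1}\left|p_{m,n}-\Phi\left(\frac{m-\E M_n}{\sigma\sqrt n}\right)\right|\longrightarrow0.
\]
In particular, for fixed $p\in(0,1)$, the least width that is injective with probability at least $p$ equals $\E M_n+\sigma\Phi^{-1}(p)\sqrt n+o(\sqrt n)$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:dir} identifies $u$, and then all $G^{(d)}(0)$ with $d\ge1$, through limits of random variables that do not involve the trials. Since $G$ is entire and $G(-\infty)=0$, all subsequential limits from Lemma \ref{lem:trial} give the same $G$. This proves the first statement. Also $\sigma=u\tau/G(0)\in(0,\infty)$.

By (\ref{eq:crit}) and Proposition \ref{prop:clt}, whenever $m/n\to\alpha$,
\begin{equation}\label{eq:p}
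p_{m,n}=\Phi\big(\sqrt m\,\E\kappa_n(A_m)/\tau\big)+o(1).
\end{equation}
Let $m_n$ be the least $m$ with $p_{m,n}\ge1/2$. By Theorem \ref{thm:known}(a), $m_n/n\to\alpha$. The expected margins at $m_n-1$ and $m_n$ differ by $O(1/n)$ by Proposition \ref{prop:drift}. So (\ref{eq:p}) gives $\sqrt n\,\E\kappa_n(A_{m_n})\to0$. For $m=m_n+\lfloor t\sqrt n\rfloor$, summing the increments in Proposition \ref{prop:drift} yields
\[
\frac{\sqrt m\,\E\kappa_n(A_m)}\tau\to\frac{t\,G(0)}{\sqrt\alpha\,\mu\tau}=\frac t\sigma.
\]
Thus $(M_n-m_n)/\sqrt n\Rightarrow N(0,\sigma^2)$.

For the moments, note that $\E D_{m,n}/m$ is nondecreasing in $m$, by averaging over subsets of rows \cite[Lemma A.2]{Xie}. Let $m^\circ$ be the least $m$ with $\E D_{m,n}\ge n$, so that $m^\circ\le7n$ for large $n$. Then $\E D_{m^\circ+i,n}\ge n+i/7$ and $\E D_{m^\circ-1-i,n}\le n-i/7$. Bounded differences give
\[
\Pp(|M_n-m^\circ|>i)\le2\exp\big(-ci^2/(n+i)\big).
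\]
Hence $m_n-m^\circ=O(\sqrt n)$, and all moments of $(M_n-m_n)/\sqrt n$ are bounded. It follows that $\E M_n=m_n+o(\sqrt n)$ and $\Var M_n/n\to\sigma^2$. The convergence of distribution functions is uniform because $\Phi$ is continuous.
\end{proof}

\subsection{Numerical evaluations}

The two evaluations here are illustrations and are not used in any proof. First, (\ref{eq:sigma}) can be tested on Wendel's problem. There $\alpha=2$ and the analogue of $G$ is $\frac12\E(h+Z)_+^2$. Then $q_\star=1$, $\Gamma(1)=5/16$ and $G(0)=1/4$, so the formula returns $2$. This agrees with Wendel's law, under which the hitting time has variance exactly $2n$.

Second, take the full second level of lifting in \cite{Sto}. It has $\alpha=6.7157$, $\nu=0.0533$, $\gamma=0$ below $0.7772$, and $\gamma\approx3.285$ above. Using $L(0)U(0,\cdot)$ in place of $G$, a coarse quadrature gives $G(0)\approx0.223$ and a numerator of about $0.13$ in (\ref{eq:sigma}). This suggests $\sigma\approx1.6$. The value comes from a single trial and is not certified.

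\section{Conclusion}

The injectivity transition of a Gaussian ReLU layer takes place in a window of exact order $\sqrt n$ and has a Gaussian shape. The variational problem that gives the capacity also gives the variance.

Our window is centered at $\E M_n=\alpha_\star n+o(n)$. We have not proved that this error is $o(\sqrt n)$. By Theorem \ref{thm:main}, that statement is equivalent to $p_{\lfloor\alpha_\star n\rfloor,n}\to1/2$. A certified numerical enclosure of $\sigma$ also remains open.

\appendix

\section{The entropy term and proof of Corollary \ref{cor:bound}}\label{app:A}

\subsection{The entropy term in Theorem \ref{thm:known}(b)}

This is a standard spherical computation, included for completeness. Let $0\le q_1\le\dots\le q_r<1$ and $\xi(q)=\#\{l:q_l\le q\}/r$. Inequality (2.9) of \cite{CCGM} gives Theorem \ref{thm:known}(b) up to an error $C/\sqrt r$, with $\mathcal E(\xi)$ replaced by $\limsup_n\sup_p\Xi_n(p)$, where
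\[
\Xi_n(p)=\frac1n\E\log\sum_a\pi_a\int e^{\sqrt n\,z_a\cdot x}dx-\frac{p_r}2+\frac1{2r}\sum_lp_lq_l.
\]
Here $0\le p_1\le\dots\le p_r\le C$, and $C$ does not depend on $r$. The $\pi_a$ are the weights of a Ruelle cascade with parameters $s_l=l/r$, $l<r$. The Gaussian vectors $z_a$ have covariance $p_lI_n$ for leaves with common ancestry level $l$.

Put $\Lambda_l=\Lambda(q_l)$, $b_1=1/\Lambda_1\ge1$ and $b_{l+1}=b_l+s_l(p_{l+1}-p_l)$. For $X\sim N(0,I_n/b_r)$, the spherical average of $e^{z\cdot X}$ increases with $|X|$. Therefore
\[
\int e^{\sqrt n z\cdot x}dx\le\frac{e^{|z|^2/2b_r}}{\Pp(|X|^2\ge n)}=\exp\Big(\frac{|z|^2}{2b_r}+\frac n2(b_r-1-\log b_r)+o(n)\Big).
\]
The cascade recursion for this quadratic function gives, uniformly in $p$,
\[
2\Xi_n(p)\le\frac{p_1}{b_1}+\sum_{l<r}\frac1{s_l}\log\frac{b_{l+1}}{b_l}+b_r-1-\log b_r-\Big(p_r-\frac1r\sum_lp_lq_l\Big)+o(1).
\]
Let $t_l=b_l\Lambda_l$, so that $t_1=1$. By summation by parts, the last bracket equals $p_1\Lambda_1+\sum_{l<r}(t_{l+1}-t_l)/s_l+b_rq_r-b_1q_1$. Also $2\mathcal E(\xi)=q_1/\Lambda_1+\sum_{l<r}s_l^{-1}\log(\Lambda_l/\Lambda_{l+1})+\log\Lambda_r$. Hence, with $s_r=1$,
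\[
2\Xi_n(p)\le2\mathcal E(\xi)+\sum_{l=2}^r\Big(\frac1{s_l}-\frac1{s_{l-1}}\Big)(t_l-1-\log t_l)+o(1)\le2\mathcal E(\xi)+o(1).
\]
A profile with rational values can be represented with arbitrarily large $r$, which removes the error $C/\sqrt r$. General profiles follow by continuity.

\subsection{Proof of Corollary \ref{cor:bound}}

First take costs and labels as in Theorem \ref{thm:known}(b). For large $\beta$ use the profile $\xi=\gamma/\beta$ on $[0,1-\nu/\beta)$ and $\xi=1$ afterwards. As $\beta\to\infty$, we have $\mathcal E(\xi)/\beta\to S(0)$. Laplace's method on the last interval gives $U^\phi_{\beta\xi,0}(0,0)\to U^\phi_{\gamma,\nu}(0,0)$.

The total cost is $C\sqrt n\|A\|$-Lipschitz in $x$, and a cap of radius $t\le1$ has measure at least $(t/3)^n$. So the expression under the lower limit in Theorem \ref{thm:known}(b) exceeds the expected minimum cost, divided by $n$, by at most $Ct+\beta^{-1}\log(3/t)$. Letting $\beta\to\infty$ and $t\to0$ proves the case $q=0$ of
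\begin{equation}\label{eq:zero}
\liminf_n\frac1n\E\min_{|w|^2=1-q}\sum_i\phi_{\iota_i}(a_i\cdot w)\ge\alpha\,\E U^{\phi_{\iota_1}}(q,0)-S(q).
\end{equation}
For general $q$, apply this case to the costs $\phi_\iota(\sqrt{1-q}\,\cdot)$ and the trial $(\gamma(q+(1-q)\,\cdot),\ \nu/(1-q))$. By bounded differences, the bound (\ref{eq:zero}) holds for the minimum itself w.o.p., up to any fixed $\epsilon$.

Now let $\eta_K\le\eta$ take finitely many values in $[-\infty,\infty)$ and converge pointwise to $\eta$ as $K\to\infty$. Let $[t]_K$ be $t$ clipped to $[-K,K]$. Apply (\ref{eq:zero}) to the costs
\[
\phi_z(t)=\min\{1,K(\eta_K(z)+t)_+\}+\lambda(z)[t]_K,\qquad z=\zeta_i.
\]
The first term lies between $\theta(\eta_K(z)-1/K+t)$ and $\theta(\eta(z)+t)$. Since $|t-[t]_K|\le t^2/K$, removing the clipping changes the normalized sum by at most $C/K$, w.o.p.\ and uniformly in $w$.

It also changes $U^{\phi_z}(q,0)$ by at most $C/K$. Indeed, the argument $X$ of $\phi$ in (\ref{eq:control}) satisfies $\E X^2\le2+2L(q)\E\int v^2d\varrho$, and $|\phi_z(t)|\le1+C|t|$. So nearly optimal controls have $\E X^2\le C$, uniformly in $K$.

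Finally, the substitution $v\mapsto v+\lambda$ in (\ref{eq:control}) shows that the cost $\theta(\eta+t)+\lambda t$ has value $U(q,\eta-\lambda L(q))-\lambda^2L(q)/2$ at $(q,0)$. Since $U(q,\cdot)$ is bounded and continuous, letting $K\to\infty$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:trial}}\label{app:B}

\emph{Gradient bound.} The recursion shows that $0\le U\le1$ and $U'\ge0$. Let $dX_t=-\gamma(t)U'(t,X_t)dt+dW_t$, with $X_q=h$. By It\^o's formula, $U'(t,X_t)$ is a bounded martingale, and $(1-U(t,X_t))^2$ has drift $U'^2+\gamma(1-U)U'^2\ge U'^2$. Hence
\[
(1-q)U'(q,h)^2\le\E\int_q^1U'(t,X_t)^2dt\le1.
\]

\emph{Existence.} Corollary \ref{cor:bound} with $q=\eta=\lambda=0$ gives $\alpha U(0,0)-S(0)\le\mathcal D(\alpha)=1$ for every trial. Conversely, given $\beta$ and a profile $\xi$, take the trial $(\beta\xi,1/\beta)$. Then $U(1,h)=\min(\beta h_+^2/2,1)\ge\theta(h-\sqrt{2/\beta})$. By the gradient bound,
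\[
U(0,0)\ge U^\theta_{\beta\xi,0}(0,0)-\sqrt{2/\beta}.
\]
Since $\Lambda(q)\le1-q$ and $t\mapsto1/t-1/(t+1/\beta)$ is decreasing,
\[
S(0)\le\frac{\mathcal E(\xi)}\beta+\frac12\int_0^1\frac{dq}{\beta(1-q)+1/\beta}=\frac{\mathcal E(\xi)}\beta+\frac{\log(1+\beta^2)}{2\beta}.
\]
Theorem \ref{thm:known}(a) now provides an optimizing sequence.

\emph{Compactness.} Along an optimizing sequence, $U_j(0,0)\ge1/\alpha-o(1)$ and $1/(2L_j(0))\le S_j(0)\le\alpha$ for large $j$. The constant control $t/L_j(0)$ gives $U_j(0,0)\le\Phi(-t)+t^2/(2L_j(0))$. So $L_j(0)$ stays bounded away from $0$ and $\infty$. Thus $\gamma_j$ and $U_j'$ are uniformly bounded for $q\le1/2$.

The convolution of a bounded function with $N(0,t)$, $t\le1$, has a derivative with H\"older-$\frac12$ norm $O(t^{-3/4})$. By (\ref{eq:duh}) at $q=1/2$, the functions $U_j'(0,\cdot)$ are therefore equicontinuous. A subsequence of $U_j(0,\cdot)$ converges locally in $C^1$ to some $g$, with $g(0)\ge1/\alpha$. The zero control gives $U_j(q,h)\le\Phi(h/\sqrt{1-q})$, so $g(-\infty)=0$.

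\emph{Positivity of $g'(0)$.} Start $X$ from $X_0=0$. Then $U_j'(0,0)=\E U_j'(\frac12,X_{1/2})$, and the drift of $X$ on $[0,\frac12]$ is uniformly bounded. Girsanov's theorem and Cauchy--Schwarz give $\E U_j'(\frac12,W_{1/2})\le C\,U_j'(0,0)^{1/2}$. If $g'(0)=0$, the oscillation of $U_j(\frac12,\cdot)$ on each bounded interval therefore tends to zero. Together with $U_j(\frac12,h)\le\Phi(\sqrt2h)$, this gives $U_j(\frac12,\cdot)\to0$ pointwise. By (\ref{eq:duh}), $U_j(0,0)\to0$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:diag}}\label{app:C}

Each moment needed in (a)--(d) is a sum over injective labellings of finitely many connected bipartite graphs, which we call \emph{pieces}. If the pieces have $N$ vertices in total, the normalization is of order $n^{-N/2}$. Some vertices of different pieces are required to share a label, and every piece consisting of one vertex is subject to such a requirement.

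The expectation of a product of monomials is bounded. It vanishes unless each entry of $A$ used by one piece is also used by another. In a nonzero term, every label is thus used at least twice, so there are at most $N/2$ distinct labels. Terms with fewer labels contribute $O(n^{-1/2})$ in total. If there are exactly $N/2$, each vertex shares its label with exactly one other piece, and adjacent vertices share it with the same piece. By connectedness, \emph{the pieces then split into pairs with equal images, and different pairs have disjoint labels}. Call such a term \emph{paired}.

\smallskip
(a) The count of labels bounds all even moments. For a product of variables $P_T$, the paired terms give Wick's formula, with covariance $\Aut T$ for isomorphic trees and zero otherwise. The method of moments applies.

\smallskip
(b) For $V=V_{H,e}$, we have $\|V\|^4\le\sum V_{ij}V_{ij'}V_{i'j'}V_{i'j}$. Both ends of $e$ lie in one component of $H-e$. In the first factor, this piece shares a label with the second factor and another with the fourth. So no term is paired.

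\smallskip
(c) The difference $f_Rv_{R'}^TP_{H'}-V_{H,e}$ is the sum over labellings that are injective on each of the three parts but not on their union. In its expected squared norm, each of the two rooted pieces shares its root label with its own copy. In a paired term it then shares no label with the other parts, so the labelling would be injective on the union. Again no term is paired.

\smallskip
(d) It suffices to treat $DV_{T,e}[V_{T',e'}]$. This is a sum over edges $\tilde e\ne e$ of the diagram $T$, and over labellings of $T-e-\tilde e$ and $T'-e'$ in which the ends of $\tilde e$ and $e'$ carry the same labels. One component of $T-e-\tilde e$ contains both an end of $e$ and an end of $\tilde e$. In the expected squared norm, this piece shares a label with its own copy and also with a piece of $T'-e'$. So no term is paired.

\smallskip
(e) Fix $i$ and put $X_j=(mn)^{-1/2}A_{ij}\sum_{i'\ne i}A_{i'j}$. The sum of $X_{j_1}\cdots X_{j_d}$ over distinct $j_1,\dots,j_d$ differs from $\sqrt mf_{\star_d}(i)$ only by terms with a repeated row label. These are $O(n^{2d-1})$ multilinear monomials, each occurring a bounded number of times, with coefficient $(mn)^{-d/2}$. So the difference tends to zero in $L^2$.

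In every $L^p$, the sum $z_i=\sum_jX_j$ is bounded, $\sum_jX_j^2\to1$, and $\sum_jX_j^l\to0$ for $l\ge3$. Newton's identities therefore give $\sqrt mf_{\star_d}(i)\simeq\He_d(z_i)$. Moreover,
\[
z_i=\frac{|\sum_{i'\ne i}a_{i'}|}{\sqrt{mn}}\,a_i\cdot\hat a^{(i)}=\sqrt{\frac mn}\,|\bar a|\,a_i\cdot\hat a-\frac{|a_i|^2}{\sqrt{mn}},\qquad\zeta_i=a_i\cdot\hat a-|\bar a|+\frac{\omega\cdot\hat a}{\sqrt m}.
\]
So $z_i$, $\zeta_i$ and $a_i\cdot\hat a^{(i)}$ differ by $o(1)$ in every $L^p$. This proves the statements on $f_{\star_d}$.

The $j$th entry of $n^{-1/2}A^Tf_{\star_d}-v_{\star_d}$ collects the labellings in which $j$ is already a column of $\star_d$. It is zero for $d=0$, and otherwise equals
\[
d\,(mn)^{-(d+1)/2}\sum A_{ij}^2A_{i_1j}\prod_{l=2}^dA_{ij_l}A_{i_lj_l},
\]
with $i,i_1,\dots,i_d$ distinct and $j,j_2,\dots,j_d$ distinct. For $d=1$, the law of large numbers for $\sum_iA_{ij}^2$ shows that this vector is $\simeq\sqrt\alpha\,v_\bullet$. For $d\ge2$ there are $O(n^{2d})$ terms. Each is correlated with only boundedly many others, since the entries occurring to an odd power determine the labels up to boundedly many choices. So each entry has second moment $O(n^{-2})$, and the vector is $\simeq0$. \qed

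\end{document}
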